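# A short proof of convergence for sequential linear regression with online standardized data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic approximation, averaging, constant step-size, linear regression, online standardization, martingale.

## 1 Abstract

Duarte, Monnez and Albuisson proved that an averaged linear stochastic approximation process with a constant step-size converges almost surely when its coefficients are only asymptotically unbiased, as happens when data are standardized online. This note gives a short proof of their theorem. A single drift inequality allows the martingale strong law to be applied first to the norm of the error and then to the error itself. No truncation is needed, and the assumption on the rate of decay of the bias disappears. The application to linear regression becomes a direct verification. A second short argument covers together their two almost sure convergence theorems for processes without averaging.

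## 2 Introduction

Throughout, $A'$ is the transpose of a matrix $A$, $\|A\|$ its Frobenius norm and $\|A\|_2$ its spectral norm. We write $t^+=\max(t,0)$, and "a.s." for almost surely.

Let $R$ and $S$ be random vectors in $\mathbb R^p$ and $\mathbb R^q$. After standardization, the coefficient of the linear regression of $S$ on $R$ is $\theta=B^{-1}F$, where $B$ is the correlation matrix of $R$ and $F$ the matrix of correlations between $R$ and $S$. On a data stream, it can be estimated by either of the processes

$$X_{n+1}=X_n-a_n(B_nX_n-F_n),\qquad Y_n=\frac1n\sum_{j=1}^nX_j, \tag{1}$$

where $a_n>0$ is a step-size and $B_n$, $F_n$ are estimates of $B$, $F$. When means and variances are estimated online, $B_n$ and $F_n$ are biased given the past.

Duarte, Monnez and Albuisson [1] proved three almost sure convergence theorems that allow such a bias. The one with by far the longest proof, taken here as the main theorem, is their Theorem 7 on $(Y_n)$ with a constant step-size. Averaging was analyzed by Polyak and Juditsky [2], and the unbiased case with a constant step-size is due to Györfi and Walk [3].

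The difficulty in the biased case is that the bias of $B_n$ multiplies $X_n-\theta$, which need not converge or even stay bounded. The proof in [1], the only one known to us, restricts the process to nested events on which the bias is small and bounds the second moments of the truncated iterates. It then combines a summability assumption on the bias with the Kronecker lemma, removes the truncation, and applies a lemma on real recursions. The application to regression requires a further argument by contradiction, on sets of uniform convergence.

The proof below rests on the pathwise estimate

$$\sum_{j=1}^n\|X_j-\theta\|=O(n)\quad\text{a.s.},$$

which makes any bias tending to zero negligible on average. The way it is obtained is borrowed from the study of Markov schemes: a drift inequality for a Lyapunov function provides the variance bound needed to apply the martingale strong law to a lower power of that function. This device is used by Lamberton and Pagès [4] and by Pagès and Rey [5, Theorem 2.3]. Neely [6] gives related bounds for queues under fourth moment assumptions. None of these results is used as a black box.

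This note makes the following contributions.

- Theorem 7 of [1] is proved in four short steps, without truncation and without its summability assumption (section 3.2). The two classical lemmas required are proved in section 3.1 from the convergence of non-negative martingales.
- All assumptions on the coefficients become pathwise, so the application to regression [1, Corollary 8] needs no localization (section 3.3).
- Theorems 1 and 9 of [1] and their applications are deduced from a single statement, with no estimate of the rate of convergence of the online means and variances (section 4).

The quadratic mean rate for unbiased coefficients [1, Theorem 3] is not revisited.

## 3 Convergence of the averaged process with a constant step-size

Let $(T_n)$ be a filtration and write $E_n$ for $E[\,\cdot\mid T_n]$. In the whole note, $X_1$ is $T_1$-measurable, $(B_n,F_n)\in\mathbb R^{p\times p}\times\mathbb R^{p\times q}$ is $T_{n+1}$-measurable, and $E_n[\|B_n\|^2+\|F_n\|^2]<\infty$ a.s. for each $n$. Unconditional integrability is not required: when $E_n\|\xi\|<\infty$ a.s., $E_n\xi$ is defined entrywise through positive and negative parts, and the usual rules apply.

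The matrices $B$ and $F$ are deterministic, $B$ is symmetric positive definite with extreme eigenvalues $\lambda\le\lambda_{max}$, and

$$\theta=B^{-1}F,\qquad U_n=X_n-\theta,\qquad u_n=\|U_n\|.$$

Thus $U_n$ is $T_n$-measurable and $E_nu_{n+1}^2<\infty$ a.s. The symbols $O$ and $o$ and the words "for large $n$" refer to a fixed sample path, on which constants and thresholds may depend.

### 3.1 Lemmas

The first lemma is a form of the Robbins-Siegmund lemma [7]. It is proved here by the classical multiplicative decomposition of a positive process, which requires neither integrability of $z_n$ nor adaptedness of $\alpha_n$ and $\gamma_n$.

**Lemma 1** *Let $z_n\ge0$ be finite and $T_n$-measurable, with $E_nz_{n+1}<\infty$ a.s. Assume that on almost every path there are numbers $\alpha_n,\gamma_n\ge0$ such that $\sum\alpha_n<\infty$ and, for large $n$,*

$$E_nz_{n+1}\le(1-\gamma_n)z_n+\alpha_n(1+z_n).$$

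*Then a.s. $z_n$ has a finite limit and $\sum\gamma_nz_n<\infty$. In particular, $z_n\to0$ if $\sum\gamma_n=\infty$.*

*Proof of Lemma 1.* Set

$$q_n=\frac{1+E_nz_{n+1}}{1+z_n},\qquad L_n=\frac{1+z_n}{(1+z_1)\,q_1\cdots q_{n-1}}.$$

Then $(L_n)$ is a positive martingale with $L_1=1$, so it has a finite limit a.s. Since $\log q_n\le q_n-1$, for large $n$ we have

$$\delta_n:=\alpha_n-\log q_n\ge\frac{\gamma_nz_n}{1+z_n}\ge0.$$

In the identity

$$\log(1+z_n)+\sum_{j<n}\delta_j=\log L_n+\log(1+z_1)+\sum_{j<n}\alpha_j,$$

the right side has a limit in $[-\infty,\infty)$. On the left, the first term is non-negative and the second is eventually non-decreasing. Hence both terms have finite limits, which gives the two conclusions. ■

The second lemma is the martingale strong law of large numbers (see [8, Chapter 2]).

**Lemma 2** *Let $\xi_n$ be $T_{n+1}$-measurable random matrices of a fixed size, with $\sum n^{-2}E_n\|\xi_n\|^2<\infty$ a.s. Then*

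$$\sum_{j=1}^n\xi_j=\sum_{j=1}^nE_j\xi_j+o(n)\quad\text{a.s.}$$

*Proof of Lemma 2.* For $z_n=n^{-2}\big\|\sum_{j<n}(\xi_j-E_j\xi_j)\big\|^2$, expanding the square gives

$$E_nz_{n+1}\le\frac{n^2z_n+E_n\|\xi_n\|^2}{(n+1)^2}\le\Big(1-\frac1{n+1}\Big)z_n+\frac{E_n\|\xi_n\|^2}{n^2}.$$

By Lemma 1, $z_n\to0$ a.s. ■

### 3.2 Theorem

Take $a_n=a$ in (1), and consider the following assumptions, in which $b\ge0$ is a constant.

(H1a) $E_nB_n\to B$ and $\limsup_nE_n\|B_n-B\|_2^2\le b$ a.s.

(H2a) $E_nF_n\to F$ and $\limsup_nE_n\|F_n-F\|^2<\infty$ a.s.

(H3a) $0<a<\min\left(\dfrac1{\lambda_{max}},\dfrac{2\lambda}{\lambda^2+b}\right)$.

**Theorem 3** *Under H1a, H2a and H3a, $Y_n\to\theta$ a.s.*

**Remark 1** *This contains Theorem 7 of [1], with the same range of step-sizes. That theorem requires the two conditional second moments to be bounded, for every $n$, by $b$ and by another deterministic constant. It also requires*

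$$\sum_{n=1}^\infty\frac1n\big(E\|E_nB_n-B\|^2\big)^{1/2}<\infty,$$

*which is not assumed here.*

*Proof of Theorem 3.* All statements hold a.s. The error satisfies

$$U_{n+1}=(I-aB_n)U_n-a(B_n\theta-F_n). \tag{2}$$

Step 1: establish a drift inequality.

By H3a, $\|I-aB\|_2=1-a\lambda$, and we can choose $r\in(0,1)$ with $(1-a\lambda)^2+a^2b<r^2$. Since $E_nB_n\to B$,

$$Q_n:=E_n[(I-aB_n)'(I-aB_n)]=(I-aB)^2+a^2E_n[(B_n-B)'(B_n-B)]+o(1).$$

So for large $n$ we have $\|Q_n\|_2\le r^2$, and

$$E_n\|(I-aB_n)U_n\|^2=\operatorname{Tr}(U_n'Q_nU_n)\le r^2u_n^2.$$

Also $E_n\|B_n\theta-F_n\|^2=O(1)$. By the conditional Minkowski inequality in (2), there is a finite $C$, depending on the path, such that $(E_nu_{n+1}^2)^{1/2}\le ru_n+(1-r)C$ for all $n$. By Jensen's inequality and the convexity of the square,

$$E_nu_{n+1}\le ru_n+C,\qquad E_nu_{n+1}^2\le ru_n^2+C^2. \tag{3}$$

Step 2: show that the strong law applies.

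By (3), Lemma 1 applies with $z_n=u_n^2/n^2$, $\gamma_n=1-r$ and $\alpha_n=C^2/n^2$. It gives $\sum u_n^2/n^2<\infty$. Hence $u_n=o(n)$ and, by (3) again, $\sum n^{-2}E_nu_{n+1}^2<\infty$. Lemma 2 therefore applies both to $\xi_n=u_{n+1}$ and to $\xi_n=U_{n+1}$.

Step 3: apply it to the norm of the error.

With $s_n=u_1+\dots+u_n$, Lemma 2 and (3) give

$$s_n\le u_1+\sum_{j=1}^nu_{j+1}=\sum_{j=1}^nE_ju_{j+1}+o(n)\le rs_n+O(n).$$

Since $r<1$, $s_n=O(n)$.

Step 4: apply it to the error.

Since $E_nB_n\to B$ and $E_nF_n\to F=B\theta$, equation (2) gives

$$E_jU_{j+1}=(I-aB)U_j+o(1+u_j).$$

The remainders for $j\le n$ add up to $o(n+s_n)$, which is $o(n)$ by step 3. Lemma 2 now yields

$$\sum_{j=1}^nU_{j+1}=(I-aB)\sum_{j=1}^nU_j+o(n).$$

Rearranging and using $u_{n+1}=o(n)$,

$$n\,aB(Y_n-\theta)=U_1-U_{n+1}+o(n)=o(n).$$

As $B$ is invertible, $Y_n\to\theta$. ■

### 3.3 Application to linear regression with online standardized data

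Let $(R_j,S_j)$, $j\ge1$, be independent copies of $(R,S)$, independent of $X_1$. Assume that all components have finite positive variances and that the components of $R$ satisfy no affine relation. Let $\Gamma$ and $\Gamma^1$ be the diagonal matrices of the inverse standard deviations of the components of $R$ and $S$. Set

$$x_j=\Gamma(R_j-E[R]),\quad y_j=\Gamma^1(S_j-E[S]),\quad B=E[x_1x_1'],\quad F=E[x_1y_1'].$$

Let $\bar R_k,\bar S_k,\Gamma_k,\Gamma^1_k$ be the empirical versions of $E[R],E[S],\Gamma,\Gamma^1$ based on the first $k$ observations. Entries that are undefined, because $k$ is too small or an empirical variance vanishes, are given any fixed value. All four estimates are a.s. consistent by the law of large numbers.

Step $n$ uses $m_n\ge1$ new observations. Put $M_0=0$, $M_n=m_1+\dots+m_n$ and $I_n=\{M_{n-1}+1,\dots,M_n\}$. Let $T_n$ be generated by $X_1$ and the first $M_{n-1}$ observations. For $j\in I_n$, the online standardized data are

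$$\hat x_j=\Gamma_{M_{n-1}}(R_j-\bar R_{M_{n-1}}),\qquad \hat y_j=\Gamma^1_{M_{n-1}}(S_j-\bar S_{M_{n-1}}),$$

and the coefficients used in [1] are

$$B_n=\frac1{m_n}\sum_{j\in I_n}\hat x_j\hat x_j',\qquad F_n=\frac1{m_n}\sum_{j\in I_n}\hat x_j\hat y_j'. \tag{4}$$

**Corollary 4** *If $(R,S)$ has finite fourth moments, the coefficients (4) satisfy H1a and H2a with $b=E\|x_1x_1'-B\|_2^2$. Hence $Y_n\to\theta$ a.s. for every $a$ satisfying H3a.*

As $\|\cdot\|_2\le\|\cdot\|$, this contains Corollary 8 of [1].

*Proof of Corollary 4.* Define $\tilde B_n$ and $\tilde F_n$ by (4) with $x_j,y_j$ in place of $\hat x_j,\hat y_j$. They are independent of $T_n$ and have means $B$ and $F$. By convexity of the squared norms, they satisfy H1a and H2a. By the conditional Jensen and Minkowski inequalities, it is enough to show that

$$E_n\|B_n-\tilde B_n\|^2+E_n\|F_n-\tilde F_n\|^2\to0\quad\text{a.s.} \tag{5}$$

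For $j\in I_n$,

$$\hat x_j-x_j=(\Gamma_{M_{n-1}}\Gamma^{-1}-I)x_j-\Gamma_{M_{n-1}}(\bar R_{M_{n-1}}-E[R]),$$

and likewise for $\hat y_j-y_j$. Both differences thus have norm at most $\varepsilon_nt_j$, where $t_j=1+\|x_j\|+\|y_j\|$ and $\varepsilon_n$ is $T_n$-measurable and tends to $0$ a.s. It follows that $\hat x_j\hat x_j'-x_jx_j'$ and $\hat x_j\hat y_j'-x_jy_j'$ have norm at most $(2\varepsilon_n+\varepsilon_n^2)t_j^2$. The left side of (5) is therefore at most $2(2\varepsilon_n+\varepsilon_n^2)^2E[t_1^4]$, which tends to $0$. ■

**Remark 2** *In the proof of Theorem 3, H3a serves only to ensure $\limsup\|Q_n\|_2<r^2$ for some $r<1$. By (5), the coefficients (4) satisfy*

$$Q_n=(I-aB)^2+\frac{a^2}{m_n}K+o(1),\qquad K=E[(x_1x_1'-B)^2].$$

*So if $m_n\ge m$ for all $n$, convergence holds for every $a>0$ such that $2B-a(B^2+K/m)$ is positive definite. Unlike H3a, this condition improves with the number of observations per step.*

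## 4 Convergence of the processes without averaging

We return to the general setting stated at the beginning of section 3, with a variable or constant step-size $a_n$.

### 4.1 Theorem

Measure the conditional bias and variance of the coefficients by

$$e_n=\|E_nB_n-B\|+\|E_nF_n-F\|,\qquad v_n=E_n\big[\|B_n-E_nB_n\|^2+\|F_n-E_nF_n\|^2\big].$$

The assumptions are as follows.

(H1b) For every $\delta>0$, $\sum a_n(e_n-\delta)^+<\infty$ a.s.

(H2b) $\sum a_n^2v_n<\infty$ a.s.

(H3b) $\sum a_n=\infty$, and $a_n\le1/\lambda_{max}$ for large $n$.

**Theorem 5** *Under H1b, H2b and H3b, $X_n\to\theta$ a.s.*

**Remark 3** *Theorem 1 of [1] assumes that $\sum a_n=\infty$ and that the series $\sum a_n^2$, $\sum a_ne_n$ and $\sum a_n^2E_n[\|B_n-B\|^2+\|F_n-F\|^2]$ converge a.s. These conditions imply H1b, H2b and H3b.*

*Theorem 9 of [1] assumes $B_n\to B$ and $F_n\to F$ a.s., with either $a_n=a<1/\lambda_{max}$, or $a_n\to0$ and $\sum a_n=\infty$. To recover it, take every $T_n$ to be the whole $\sigma$-field of the probability space. Then $v_n=0$ and $e_n\to0$.*

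The proof uses the squared distance to a small ball, an idea taken from the proof of Dvoretzky's theorem [9] by Robbins and Siegmund [7].

*Proof of Theorem 5.* Fix $\varepsilon\in(0,1]$. Let $d(V)=(\|V\|-\varepsilon)^+$ be the distance from $V$ to the closed ball of radius $\varepsilon$ about $0$, and let $w_n=d(U_n)$. With $c=1+(1+\|\theta\|)/\varepsilon$,

$$u_n\le w_n+\varepsilon,\qquad 1+\|X_n\|\le c(w_n+\varepsilon).$$

Set $\beta_n=a_n(ce_n-\lambda/2)^+$, which is a.s. summable by H1b. From

$$E_nU_{n+1}=(I-a_nB)U_n-a_n\big((E_nB_n-B)X_n-(E_nF_n-F)\big)$$

we obtain, for large $n$,

$$\|E_nU_{n+1}\|\le(1-\lambda a_n+ca_ne_n)(w_n+\varepsilon)\le(1-\lambda a_n/2+\beta_n)(w_n+\varepsilon).$$

Therefore $d(E_nU_{n+1})\le(1-\lambda a_n/2)w_n+\beta_n(w_n+\varepsilon)$. Moreover, by (1) and the Cauchy-Schwarz inequality,

$$E_n\|U_{n+1}-E_nU_{n+1}\|^2\le a_n^2v_n(1+\|X_n\|^2)\le c^2a_n^2v_n(w_n+\varepsilon)^2.$$

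Let $P_n$ be the point of the ball nearest to $E_nU_{n+1}$. It is $T_n$-measurable and $w_{n+1}\le\|U_{n+1}-P_n\|$. Hence, for large $n$,

$$\begin{aligned}E_nw_{n+1}^2&\le d(E_nU_{n+1})^2+E_n\|U_{n+1}-E_nU_{n+1}\|^2\\&\le(1-\lambda a_n/2)w_n^2+(2\beta_n+\beta_n^2+c^2a_n^2v_n)(w_n+\varepsilon)^2.\end{aligned}$$

Since $(w_n+\varepsilon)^2\le2(1+w_n^2)$, Lemma 1 with $z_n=w_n^2$ gives $w_n\to0$, that is, $\limsup u_n\le\varepsilon$ a.s. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ■

### 4.2 Application to linear regression with online standardized data

Keep the setting of section 3.3. Besides (4), consider the coefficients built from all the observations received so far:

$$\begin{aligned}B_n&=\Gamma_{M_n}\Big(\frac1{M_n}\sum_{j\le M_n}R_jR_j'-\bar R_{M_n}\bar R_{M_n}'\Big)\Gamma_{M_n},\\F_n&=\Gamma_{M_n}\Big(\frac1{M_n}\sum_{j\le M_n}R_jS_j'-\bar R_{M_n}\bar S_{M_n}'\Big)\Gamma^1_{M_n}.\end{aligned} \tag{6}$$

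**Corollary 6** *In each of the following cases, $X_n\to\theta$ a.s.*

*1) The coefficients are given by (4), $(R,S)$ has finite fourth moments, $\sum a_n=\infty$ and $\sum a_n^2<\infty$.*

*2) The coefficients are given by (6), $(R,S)$ has finite second moments and H3b holds.*

*Proof of Corollary 6.* In case 1, Corollary 4 gives $e_n\to0$ and $v_n=O(1)$ a.s., so Theorem 5 applies. In case 2, $B_n\to B$ and $F_n\to F$ a.s. by the law of large numbers, and Theorem 5 applies as in Remark 3. ■

**Remark 4** *Case 1 is Corollary 4 of [1] without the condition $\sum a_n/\sqrt n<\infty$. The condition $\sum a_n=\infty$ is not repeated in that corollary, but it is required by the theorem from which the corollary is deduced. Case 2 contains Corollary 10 of [1].*

## 5 Conclusion

The convergence of the averaged process with a constant step-size follows from one drift inequality and two applications of the martingale strong law. The first application bounds the average size of the error, and this bound removes the bias from the second. For all three processes of [1], the online means and variances only need to be consistent: their rate of convergence plays no part in the proofs.
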